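# Regularity of Stability Under Numerics: A Hölder Barrier for Gradient Learning, Generically Sharp on Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract** A Morse–Smale gradient flow is conjugate to its fine Runge–Kutta discretizations by homeomorphisms tending to the identity. We show that the Hölder exponents of such conjugacies need not tend to one. We consider methods whose order is not higher on linear equations than in general, such as gradient descent, the classical fourth-order method and all Gauss methods. For a generic smooth potential on a closed surface we compute the limit of the optimal exponent. It equals one if a certain finite graph has no cycle, and otherwise it is the inverse condition number of the Hessian at an extremum determined by the graph. In every dimension $n\ge2$ and for every $\theta>0$, there is an open set of learning sequences for a single sigmoid neuron such that, for small steps, no conjugacy near the identity is $\theta$-Hölder.

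**Keywords** Topological conjugacy · Hölder exponent · Gradient flow · Runge–Kutta methods · Strong stable foliation · Perceptron learning process

**Mathematics Subject Classification** 37C15 · 37D15 · 65L06 · 68T05

## 1 Introduction

Morse–Smale gradient flows are topologically conjugate to their sufficiently fine discretizations; see Garay (1994, 1996), Li (1997, 1999) and Bielecki (2002). Bielecki and Ombach (2011) applied this to perceptron training. They use the conjugating homeomorphisms in two ways: these converge to the identity, and they carry shadowing from the flow to the algorithm. To make the second use quantitative one needs a modulus of continuity. This paper asks how good that modulus can be.

A method of order $p$ and step $h$ changes the exponents at the equilibria by $O(h^p)$. This obstructs only Hölder exponents within $O(h^p)$ of one. Near a single minimum nothing worse happens, since both cascades are $C^1$ linearizable (Hartman 1960) and coordinatewise power maps conjugate their linear parts. One might therefore expect global conjugacies with exponents tending to one.

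The main result, Theorem 3.1, shows that this fails on open sets of potentials, and it gives the exact limiting exponent for generic potentials on surfaces. The method is assumed not to gain order on linear equations. The mechanism is as follows. A sufficiently regular conjugacy preserves the strong stable foliation of a minimum and the strong unstable foliation of a maximum. The orbits along which these foliations touch then carry a numerical invariant, and discretization changes it.

The idea that tangencies and rigid foliations produce moduli of conjugacy comes from bifurcation theory (Palis 1978; Newhouse et al. 1983). Here it is applied to structurally stable systems. For Anosov maps, ratios of exponents are known to limit the regularity of the conjugacy (de la Llave 1992). There the conjugacy near the identity is unique, whereas here infinitely many must be excluded. Later studies of gradient descent treat shadowing (Orvieto and Lucchi 2019) and the geometry near a minimum (Bégout et al. 2026). We know of no earlier bound, for generic potentials, beyond the one given by the eigenvalues.

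Section 2 introduces the invariant. Section 3 contains the theorem and its proof, and Sect. 4 discusses its meaning for learning.

## 2 Mathematical Foundations

Throughout, $\mathcal M$ is a closed connected Riemannian manifold of dimension $n\ge2$ with distance $\varrho$. Potentials are smooth, spaces of maps carry the $C^\infty$ topology, and *generic* means open and dense. We write $X=-\operatorname{grad}E$, denote its flow by $\phi$, and fix $T>0$.

### 2.1 Topological Conjugacy

Fix a Runge–Kutta method of order $p\ge1$. To define $\psi_h(x)$, pull $X$ back by $\exp_x$, make one step of size $h$ from $0\in T_x\mathcal M$, and apply $\exp_x$. On flat parts of $\mathcal M$ this is the usual method. In any chart,

$$\psi_h=\phi_h+h^{p+1}Y+O(h^{p+2}).$$

Here $Y(x)$ is a fixed linear combination of the elementary differentials of order $p+1$ of the pulled-back field. Each of these has $p+1$ factors and $p$ derivatives in total. Let $c$ be the coefficient of $(DX)^pX$, so that the stability function is $e^z+cz^{p+1}+O(z^{p+2})$. We assume throughout that

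$$c\neq0. \tag{1}$$

This holds for every method of order exactly one, every explicit method with $p$ stages and order $p$, and every Gauss method.

Put $h=T/m$ and $\Psi_m=\psi_h^m$, and let $\phi^\varepsilon$ be the flow of $X+\varepsilon Y$. Then $\psi_h=\phi_h^{h^p}+O(h^{p+2})$ (Hairer et al. 2006, Chap. IX). The discrete Gronwall inequality, applied also to derivatives, gives

$$\Psi_m=\phi_T^{h^p}+O(h^{p+1})\quad\text{in every }C^k. \tag{2}$$

**Definition 2.1** A *conjugacy* is a homeomorphism $\alpha$ of $\mathcal M$ with $\Psi_m\circ\alpha=\alpha\circ\phi_T$. It is *$\theta$-Hölder* if $\varrho(\alpha x,\alpha y)\le K\varrho(x,y)^\theta$ for all $x,y$ and some $K$, which may depend on $m$.

If $\phi$ is Morse–Smale, conjugacies exist for large $m$ and can be chosen to tend to the identity (Li 1997, 1999; Bielecki and Ombach 2011, Theorem 2.6). Our proofs do not use this result.

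### 2.2 Strong Foliations and Tangencies

At a nondegenerate local extremum $q$ of $E$, let $a_1\le a_2\le\cdots$ be the absolute values of the eigenvalues of the Hessian. Put $\kappa(q)=a_2/a_1$, and call $q$ *simple* if $\kappa(q)>1$. On a surface, $\kappa(q)$ is the condition number.

Write $f=\phi_T$. Primes will mark objects belonging to a diffeomorphism $g$ near $f$. At the continuation of a simple minimum, $e^{-a_1'T}$ is the dominant multiplier of $g$ and $e^{-a_2'T}$ is the largest modulus of the others.

The function in the next lemma is the principal Koopman eigenfunction; see Mauroy et al. (2013) and Kvalheim and Revzen (2021). We include a proof because we need its dependence on $g$.

**Lemma 2.2** *Let $q$ be a simple minimum. Fix a chart at $q$ and an eigenvector $e_1$ for $a_1$. For $g$ near $f$ there is a unique smooth function $u'$ on the basin of the sink such that $u'\circ g=e^{-a_1'T}u'$ and $du'(e_1)=1$ at the sink. Moreover:*

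1. *On compact subsets of the basin, $u'\in C^k$ is a Lipschitz function of $g\in C^{k+2}$ near $f$. Along a smooth family of maps it is differentiable in the parameter, and the derivative depends continuously on the family.*
2. *The function $u'$ is a submersion onto $\mathbb R$ with connected level sets, called leaves.*
3. *If $u'(x)=u'(y)$, then $\varrho(g^kx,g^ky)=O(e^{-akT})$ for every $a<a_2'$. Otherwise this distance is at least a positive multiple of $e^{-a_1'kT}$.*

*Proof* Translate the sink to $0$ and put $\lambda=e^{-a_1'T}$. Let $l$ be the normalized left eigenvector and write $u'=l+w$. The equation becomes

$$w-\lambda^{-1}w\circ g=\lambda^{-1}l\circ g-l.$$

Let $k\ge2$. After rescaling the chart, $g$ is $C^k$-close on the unit ball to a linear map of norm close to $\lambda$. Since $\lambda^2<\lambda$, the operator $w\mapsto\lambda^{-1}w\circ g$ is a uniform contraction on the $C^k$ functions with $w(0)=0$ and $dw(0)=0$. This gives a unique local solution, and iteration extends it to the basin. Differences and difference quotients of solutions satisfy equations of the same form, whose right sides involve one more derivative of $w$. This proves 1.

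Near the sink, take $u'$ as the first coordinate. The local leaves are then discs, and $g$ contracts along them at the rates of the remaining multipliers. Iterating any two points into this neighbourhood proves 2 and 3. □

For a simple maximum we apply the lemma to $g^{-1}$. For $g=f$ we omit the primes and write $u_q$. Define *clocks*, wherever $u_q\ne0$, by

$$s=-\frac{\log|u_q|}{a_1(q)}\ \text{ on }W^s(q)\text{ for a minimum},\qquad t=\frac{\log|u_q|}{a_1(q)}\ \text{ on }W^u(q)\text{ for a maximum}.$$

By uniqueness, $u_q$ is an eigenfunction of the whole flow. Hence $Xs=Xt=1$, and the *transit time* $I=t-s$ is constant on orbits. The clocks of $g$, defined in the same way, satisfy $s'\circ g=s'+T$ and $t'\circ g=t'+T$.

**Definition 2.3** A *tangency* is an orbit $\gamma$ along which $s,t$ are defined and $ds=dt$. It is *nondegenerate* if $I$ has a nondegenerate Hessian on a transversal to $\gamma$.

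The *tangency graph* has two vertices $(q,+)$ and $(q,-)$ for each simple extremum $q$. Each nondegenerate tangency is an edge. It joins the vertices given by its two limit points $q$ and the signs of $u_q$ along it.

The graph is bipartite. Two parallel edges count as a cycle. For a cycle $C$ with consecutive edges $\gamma_1,\dots,\gamma_{2l}$ put

$$I(C)=\sum_j(-1)^{j-1}I(\gamma_j),\qquad \kappa(C)=\min\{\kappa(q):q\text{ occurs in }C\}.$$

By the implicit function theorem, a cycle persists under perturbation of the vector field. Let $I_\varepsilon(C)$ be the value of $I(C)$ for $X+\varepsilon Y$.

**Definition 2.4** The *drift* of $C$ is $D(C)=\frac{d}{d\varepsilon}I_\varepsilon(C)\big|_{\varepsilon=0}$.

By Lemma 2.2, the drift is continuous in $E$. It depends only on the values of $E$ near the closures of the edges.

Let a dot denote the $\varepsilon$-derivative at zero, and let $z_-$ precede $z_+$ on an edge $\gamma$. Since $I(\gamma)$ is a critical value, $\dot I(\gamma)=(\dot t-\dot s)(z_+)$. Differentiating $(X+\varepsilon Y)t_\varepsilon=1$ gives $X\dot t=-dt(Y)$. Therefore, with $\tau$ the time along $\gamma$,

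$$\dot I(\gamma)=\dot t(z_-)-\dot s(z_+)-\int_{z_-}^{z_+}dt(Y)\,d\tau. \tag{3}$$

**Lemma 2.5** *Let $\gamma$ be an edge and $g=\Psi_m$, with $m$ large. There is a $g$-invariant curve $\gamma'$, converging to $\gamma$ on compact arcs, at whose points $t'$ restricted to the leaves $s'=\mathrm{const}$ has nondegenerate critical points. On $\gamma'$ we have $t'=G_\gamma(s')$, where $G_\gamma(\tau+T)=G_\gamma(\tau)+T$. The map $G_\gamma$ tends to $\tau\mapsto\tau+I(\gamma)$ in $C^\infty$, and uniformly in $\tau$,*

$$G_\gamma(\tau)=\tau+I(\gamma)+h^p\dot I(\gamma)+o(h^p). \tag{4}$$

*Proof* Apply the implicit function theorem along an arc of $\gamma$ of duration $2T$. By local uniqueness, the resulting arc extends to an invariant curve. For $\phi_T^\varepsilon$ the same construction gives the translation by $I_\varepsilon(\gamma)$. By (2) and Lemma 2.2, $G_\gamma$ differs from this translation by $O(h^{p+1})$ when $\varepsilon=h^p$. □

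## 3 Regularity of the Conjugacy for a Learning Process

A neuron with weights $w\in\mathbb R^n$, activation $\tanh$ and learning sequence $(x^{(j)},z^{(j)})_{j=1}^J$ has the error function

$$E(w)=\frac12\sum_{j=1}^J\big(\tanh\langle w,x^{(j)}\rangle-z^{(j)}\big)^2. \tag{5}$$

Following Bielecki and Ombach (2011), one places a ball of weights isometrically in a closed manifold and extends the potential outside it. Part (d) below holds for every smooth extension.

**Theorem 3.1** *Fix $T>0$ and a Runge–Kutta method of order $p$ satisfying (1).*

*(a) Suppose that the tangency graph of $E$ has a cycle $C$ with $D(C)\neq0$. Then there are $\delta,K>0$ with the following property for all large $m$. If a conjugacy $\alpha$ is uniformly $\delta$-close to the identity, and $\alpha$ or $\alpha^{-1}$ is $\theta$-Hölder, then*

$$\theta\le\frac1{\kappa(C)}+Kh^p.$$

*(b) If $E$ has a cycle $C$, then the continuation of $C$ has nonzero drift for a generic potential near $E$.*

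*(c) Let $n=2$. For generic $E$ the flow is Morse–Smale, the tangency graph is finite, and every cycle has nonzero drift. Put*

$$\theta_*=\min_C\frac1{\kappa(C)},$$

*with $\theta_*=1$ if there is no cycle. For large $m$ there are conjugacies $\alpha_m$, tending uniformly to the identity, such that $\alpha_m$ and $\alpha_m^{-1}$ are Hölder with exponent $\theta_*-O(h^p)$. Thus the optimal exponent near the identity is $\theta_*+O(h^p)$. If such an $E$ has only two critical points $q_1,q_2$, then*

$$\theta_*=\frac{1}{\min\{\kappa(q_1),\kappa(q_2)\}}<1.$$

*(d) For every $n\ge2$ and $\theta>0$ there are $J$ and a nonempty open set of learning sequences for which (5) has, inside the unit ball, a cycle with $D(C)\ne0$ and $1/\kappa(C)<\theta$. This set contains sequences with all targets in $\{-1,1\}$. For every sequence in it and all large $m$, no conjugacy near the identity is $\theta$-Hölder.*

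*Proof* Unless stated otherwise, $g=\Psi_m$. The critical points of $E$ are fixed by $g$. Since $Df$ is symmetric there, (2) shows that the exponents of $f$ and $g$ at these points differ by $O(h^p)$.

**Step 1. The Obstruction** For small $\delta$, the conjugacy fixes the extrema of $C$ and maps their basins onto the corresponding basins of $g$. Suppose that the bound in (a) fails. If $K$ is large, then $\theta a_2>a_1'$ and $\theta a_2'>a_1$ at every extremum of $C$.

Assume that $\alpha$ is $\theta$-Hölder. By Lemma 2.2(3), it maps each leaf of $u_q$ into a leaf of $u_q'$. The image is closed in that leaf, and it is open by invariance of domain. Leaves are connected, so $\alpha$ maps leaves onto leaves. If instead $\alpha^{-1}$ is $\theta$-Hölder, the same argument applied to $\alpha^{-1}$ gives the same conclusion.

Thus $u_q'\circ\alpha=H_q\circ u_q$ for a homeomorphism $H_q$ of $\mathbb R$ fixing zero. In terms of clocks, at the minimum vertices $A$ and the maximum vertices $B$ of $C$,

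$$s'\circ\alpha=S_A\circ s,\qquad t'\circ\alpha=S_B\circ t.$$

The homeomorphisms $S_A,S_B$ commute with the translation by $T$. They are therefore increasing and at bounded distance from the identity.

Consider a function on a leaf, and the local homology at a point $z$ of the closed sublevel set through $z$. It vanishes if $z$ is regular, and it does not vanish if $z$ is a nondegenerate critical point. It is preserved by homeomorphisms of the leaf and by increasing reparametrizations of the values. Hence, for each edge $\gamma$ of $C$, the curve $\alpha^{-1}(\gamma')$ consists of points where $ds=dt$.

Near a compact arc of $\gamma$, all such points lie on $\gamma$. For small $\delta$ and large $m$, invariance now gives $\alpha(\gamma)=\gamma'$. If $\gamma$ joins $A$ and $B$, this means that

$$G_\gamma(S_A(\tau))=S_B(\tau+I(\gamma))\qquad(\tau\in\mathbb R).$$

Number the edges starting at a minimum vertex $A$, and compose these identities around $C$. The map $G=G_{\gamma_{2l}}^{-1}\circ\cdots\circ G_{\gamma_2}^{-1}\circ G_{\gamma_1}$ satisfies $G(S_A(\tau))=S_A(\tau+I(C))$. Consequently $G^k(0)-kI(C)$ is bounded in $k$. But (4) gives, uniformly in $\tau$,

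$$G(\tau)=\tau+I(C)+h^pD(C)+o(h^p).$$

For large $m$, this makes $|G^k(0)-kI(C)|$ grow linearly. The contradiction proves (a).

**Step 2. Genericity of the Drift** Openness follows from continuity, so we prove density. Write $X=Ve$ with $|e|=1$, and let $\nu=\nabla_ee$ be the curvature vector of the orbits. Let $\sigma$ be arc length and $\nabla^\perp$ the normal part of $\nabla_e$. We have

$$\operatorname{Hess}E\cdot e=-\frac{dV}{d\sigma}e-V\nu. \tag{6}$$

Consider the equations $(\nabla^\perp)^j\nu=0$ for $0\le j\le n$. By (6), the $j$th one prescribes the normal part of $\nabla^{j+2}E(e,\dots,e,\cdot)$ in terms of lower derivatives. So they have codimension $(n+1)(n-1)>n$ among noncritical jets. By Thom's transversality theorem, after a small perturbation *no orbit contains a geodesic arc*.

Along an edge $\gamma$ of $C$, write $\operatorname{grad}t=e/V+\eta$ with $\eta\perp e$. Differentiating $Xt=1$ gives the linear transport equation

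$$\nabla_X\operatorname{grad}t=\operatorname{Hess}E\cdot\operatorname{grad}t.$$

By (6), its tangential part holds identically. Its normal part is

$$Q\eta=2\nu+V\nabla^\perp\eta, \tag{7}$$

where $Q$ is the normal block of the Hessian. Thus $\eta$ cannot vanish on an arc, and we can choose a short arc of $\gamma$ on which $\nu\ne0$ and $\eta\ne0$.

We use Fermi coordinates $(\sigma,y)$ in a thin tube around this arc, with $\sigma=0$ at its midpoint. The tube is chosen to miss the closures of the other edges and of the rest of $\gamma$. Let $\chi(y)$ be a cutoff equal to one near zero. For a normal vector $d$, the symmetric operator

$$P(\eta,d)=\frac{d\eta^{\mathsf T}+\eta d^{\mathsf T}}{|\eta|^2}-\frac{\langle d,\eta\rangle\,\eta\eta^{\mathsf T}}{|\eta|^4}$$

maps $\eta$ to $d$.

We shall perturb $E$ in the tube so that $\gamma$ remains an orbit and (7) has a solution that is unchanged at both ends of the arc. Then $\gamma$ remains a tangency. In (3), take $z_\pm$ beyond the ends of the arc. The boundary terms and the other edges are unaffected. So it suffices to change

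$$F=\int\Big\langle \frac eV+\eta,\,Y\Big\rangle\frac{d\sigma}{V}$$

by arbitrarily small perturbations of this kind.

*The case $p=1$.* Here $Y=c\nabla_XX$, so

$$F=c\int\Big(\frac{d\log V}{d\sigma}+V\langle\eta,\nu\rangle\Big)d\sigma.$$

Take a nonzero bump function $b(\sigma)\ge0$ and put

$$\eta_r=\eta+rb\nu,\qquad d_r=2\nu+V\nabla^\perp\eta_r-Q\eta_r.$$

Add $\frac12\chi(y)\langle P(\eta_r,d_r)y,y\rangle$ to $E$. This perturbation tends to zero with $r$, preserves $\gamma$ and $V$, and makes $\eta_r$ a solution of (7). It changes $F$ by $rc\int bV|\nu|^2d\sigma\ne0$.

*The case $p\ge2$.* For $b$ supported in the arc, with $\int b=0$, put $E_r=E+rU$, where

$$U=\chi(y)\Big(-\int_{-\infty}^\sigma b+\tfrac12b(\sigma)\big\langle P(\eta,\nabla^\perp\eta)y,y\big\rangle\Big).$$

The speed along $\gamma$ becomes $V+rb$, and the same $\eta$ still solves (7). The field $Y$ is polynomial in $r$. Hence the integral $F(r)$ is real analytic in $r$ as long as $V+rb>0$. It is enough to find $b$ with $V+b>0$ and $F(1)\neq F(0)$, for then $F(r)\ne F(0)$ for all small $r>0$.

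Let $v>0$ be a smooth function on $\mathbb R$ such that $v-V(0)$ has compact support and integral zero. Set $b(\sigma)=v(\sigma/\ell)-V(0)$ and let $\ell\to0$. On the relevant arc, of length $O(\ell)$, the $j$th derivative of the field $-\operatorname{grad}E_1$ in normal coordinates is

$$\ell^{-j}\big(v^{(j)}(\sigma/\ell)\,e\otimes(e^*)^{\otimes j}+O(\ell)\big).$$

Indeed, every other term contains at least one fewer derivative of $b$. Each elementary differential has $p$ derivatives in total, so

$$F(1)-F(0)=\ell^{1-p}\big(\mathcal J(v)+O(\ell)\big),\qquad \mathcal J(v)=\int\frac{Y[v]}{v^2}\,dx.$$

Here $Y[v]$ is the leading error term for the scalar equation $dx/d\tau=v(x)$. It remains to find $v$ with $\mathcal J(v)\ne0$.

Take a smooth $v_0>0$ equal to $-x$ for $x\le-1$ and to $2x$ for $x\ge1$. On $[-1,1]$ put $v(x)=\beta v_0(x/\beta)$, with $\beta>0$ small. Continue $v$ outside this interval as required above, with support and bounds independent of $\beta$.

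The form $Y[v]v^{-2}dx$ is invariant under the scaling $v\mapsto\beta v(\cdot/\beta)$. So the interval $[-\beta,\beta]$ contributes a constant to $\mathcal J(v)$. Where $v$ is linear, $Y[v]=c(dv/dx)^pv$. Therefore

$$\mathcal J(v)=c\big((-1)^p+2^{p-1}\big)\log(1/\beta)+O(1),$$

which is nonzero for small $\beta$ by (1). This proves (b).

**Step 3. Genericity on Surfaces** In Steps 3–5, $n=2$. Call an end of an orbit *special* if it tends to a saddle, or if it tends to an extremum $q$ within $\{u_q=0\}$. We impose three conditions.

- (G1) $E$ is a Morse function with simple extrema, and no orbit is special at both ends.
- (G2) All tangencies are nondegenerate.
- (G3) All cycles have nonzero drift.

Condition (G1) is open and implies the Morse–Smale property. It is dense by the usual Kupka–Smale argument (Palis and de Melo 1982). There are finitely many special ends, and a connection between two of them is split to first order by adding $r\chi(y)b(\sigma)y$ with a bump $b\ge0$.

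Under (G1), $s$ is defined near the unstable separatrices and $t$ near the stable ones. The next lemma shows that the clocks give a chart at each saddle.

**Lemma 3.2** *Assume (G1). Let $g$ be any diffeomorphism near $f$, with multipliers $e^{\mu_1'T}>1>e^{-\mu_2'T}$ at a saddle. Let $\tilde s,\tilde t$ be smooth functions that increase by $T$ under $g$. Suppose that they are $C^1$-close to $s,t$ near fundamental segments of the unstable and stable separatrices, respectively. Put*

$$x'=\pm e^{\mu_1'\tilde s},\qquad y'=\pm e^{-\mu_2'\tilde t}.$$

*The signs indicate the sides of the local stable and unstable manifolds, on which we set $x'=0$ and $y'=0$, respectively. Then $(x',y')$ is a bi-Lipschitz chart near the saddle, with domain and constants uniform in $g,\tilde s,\tilde t$.*

*Proof* Take coordinates $(z_1,z_2)$, depending continuously on $g$, whose axes are the local unstable and stable manifolds. Fix a small square around the saddle. For $z$ close to the saddle with $z_1\neq0$, put $z^j=g^jz$ and let $k$ be the first exit time from the square. There is a uniform $\lambda<1$ such that

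$$|z_1^j|=O(\lambda^{k-j}),\qquad |z_2^j|\le\lambda^j|z|.$$

Write $dx'(z^j)=(A_j,B_j)$. The relation $x'\circ g=e^{\mu_1'T}x'$ and the invariance of the axes give

$$A_j=(1+O(|z^j|))A_{j+1}+O(|z_2^j|)B_{j+1},\qquad B_j=O(|z_1^j|)A_{j+1}+d_jB_{j+1},$$

with $|d_j|\le\lambda$. The exit point is close to a fixed compact segment of an unstable separatrix. So $(A_k,B_k)$ is bounded, and $A_k$ is bounded below by a positive constant.

Since $\sum_j|z^j|$ is bounded, all $(A_j,B_j)$ are bounded. The first recursion then gives $A_0\ge c_0-O(|z|)$ with $c_0>0$. The second gives $B_0=O(k\lambda^k)$, which tends to zero with $z$.

The same argument for $g^{-1}$ applies to $y'$. On a smaller square, the Jacobian of $(x',y')$ off the axes is therefore bounded and has a uniformly positive definite symmetric part. The map is continuous across the axes, so integration along segments proves the lemma. □

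In particular, there are no tangencies near a saddle. By iteration, there are none near any point of a separatrix. On the other special orbits, one eigenfunction vanishes and the other does not. The field $X$ is then tangent to one foliation and transverse to the other, so the two eigenfunctions form a smooth chart.

These statements are uniform under perturbation of $E$. Thus the tangencies stay in a compact set of orbits on which $I$ is smooth. It follows that (G2) is open and makes the graph finite.

For density of (G2), arrange as in Step 2 that no orbit contains a geodesic arc. On a given tangency, add $\frac r2\chi(y)b(\sigma)y^2$, where the bump $b\ge0$ is supported in an arc with $\eta\ne0$. By (7), the variation $\zeta=\partial_r\eta$ satisfies

$$V\frac{d\zeta}{d\sigma}=Q\zeta+b\eta.$$

It vanishes before the arc, and hence it is nonzero after it. So this perturbation changes $dI$ to first order on a short transversal downstream. By compactness, finitely many such transversals meet all tangencies of all nearby potentials. Parametric transversality, applied to the corresponding finitely many perturbations, gives density of (G2). Finally, (G3) is generic by (b).

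Suppose that $E$ has only two critical points. Four special orbits cut the circle of orbits into four arcs. At both ends of each arc $I\to-\infty$, so each arc contains a tangency. A graph with four vertices and at least four edges has a cycle. This gives the last formula in (c).

**Step 4. Construction of the Conjugacy** Assume (G1)–(G3) and return to $g=\Psi_m$. Call an extremum $q$, and its two vertices, *free* if $1/\kappa(q)\ge\theta_*$. Every cycle contains a free vertex, so the other vertices span a forest. We shall preserve the foliations at all extrema that are not free.

We first adjust the clocks of $g$. On the forest, choose diffeomorphisms $R_A,R_B$ of $\mathbb R$ such that, for each edge $\gamma$ joining a minimum vertex $A$ to a maximum vertex $B$,

$$R_B\circ G_\gamma=R_A+I(\gamma). \tag{8}$$

To do so, take the identity at one vertex of each tree and propagate along the edges. At free vertices take the identity. All these maps commute with the translation by $T$, and they tend to the identity in $C^\infty$ by Lemma 2.5. Put $\tilde s=R_A\circ s'$ and $\tilde t=R_B\circ t'$.

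Each remaining edge $\gamma$ has a free end. Choose one, say the minimum end $A$; the other case is symmetric. Let $R_\gamma$ be the map that satisfies (8) in place of $R_A$. Add to $\tilde s$ the term

$$\chi_\gamma'\cdot(R_\gamma\circ s'-s').$$

Here $\chi_\gamma'$ is a $g$-invariant cutoff on the punctured basin. It equals one near $\gamma'$ and zero near the continuations of the other tangencies and of the special orbits.

To obtain this cutoff, take a flow-invariant cutoff $\chi_\gamma$ of the same kind. Take also a smooth $\rho\ge0$, compactly supported in the punctured basin and positive on a closed fundamental annulus. For large $m$, the function

$$\chi'_\gamma=\frac{\sum_{k\in\mathbb Z}(\chi_\gamma\rho)\circ g^k}{\sum_{k\in\mathbb Z}\rho\circ g^k}$$

has the required properties and tends to $\chi_\gamma$ in $C^\infty$ on compact sets.

The adjusted clocks increase by $T$ under $g$ and tend to $s,t$ in $C^\infty$ on compact sets. By construction,

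$$\tilde t-\tilde s=I(\gamma)\quad\text{on }\gamma',\text{ for every edge }\gamma. \tag{9}$$

We define $\alpha$ as the solution near the identity of

$$\tilde s\circ\alpha=s,\qquad\tilde t\circ\alpha=t \tag{10}$$

that respects the sides of the tangencies and of the special orbits. Away from the extrema there are four local situations.

1. Where $ds$ and $dt$ are independent, both pairs of clocks are smooth charts, and (10) defines a diffeomorphism.

2. Near a tangency, the Morse lemma with a parameter gives $t-s-I(\gamma)=\pm w^2$, where $(s,w)$ is a chart. The adjustment has not changed the leaves near $\gamma'$. So (9) gives $\tilde t-\tilde s-I(\gamma)=\pm\tilde w^2$ with the same sign and $\tilde w\to w$ in $C^1$. We set $(\tilde s,\tilde w)\circ\alpha=(s,w)$, which defines a diffeomorphism.

3. Near an orbit in $\{u_q=0\}$, use the pairs of eigenfunctions as charts. If $q$ is a minimum, the first equation in (10) reads $u_q'\circ\alpha=H_q\circ u_q$, where
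$$H_q(\pm e^{-a_1\tau})=\pm\exp\big(-a_1'R_{(q,\pm)}^{-1}(\tau)\big),\qquad H_q(0)=0.$$
The derivative of $H_q$ at $x\neq0$ is comparable to $|x|^{a_1'/a_1-1}$. Hence $H_q$ and its inverse are locally Hölder with exponent $1-O(h^p)$. The second equation is smooth. Maxima are treated in the same way.

4. Near a saddle, use the charts of Lemma 3.2 for $f$ and $g$. Then (10) reads
$$x'\circ\alpha=\operatorname{sgn}(x)|x|^{\mu_1'/\mu_1},\qquad y'\circ\alpha=\operatorname{sgn}(y)|y|^{\mu_2'/\mu_2}.$$
The charts for $g$ converge uniformly to those for $f$, since they converge off the axes and are uniformly Lipschitz. Iteration gives such charts at all points of the separatrices.

In every case, the local solution is an embedding of a neighbourhood independent of $m$, and it tends to the identity. It and its inverse are Hölder with an exponent $\theta_1=1-O(h^p)$.

Remove small discs around the extrema, and cover the remaining compact set by finitely many such neighbourhoods. For large $m$, the local solutions agree on overlaps by uniqueness. The map $g^{-1}\alpha f$ satisfies the same conditions, so $g\alpha=\alpha f$ wherever both sides are defined. This relation extends $\alpha$ to the punctured discs. Set $\alpha(q)=q$ at each extremum.

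The resulting map is continuous and tends uniformly to the identity. It is a proper local homeomorphism of the complement of the extrema, and hence a covering of that complement. It has one sheet, because it is close to the identity and injective on a fixed open set. So $\alpha$ is a conjugacy.

**Step 5. Hölder Estimates at the Extrema** It suffices to consider a minimum $q$. By Hartman (1960), a $C^2$ diffeomorphism is $C^1$-conjugate to its linear part near a hyperbolic sink. So, in $C^1$ coordinates on the two basins, the cascades are

$$L=\operatorname{diag}(e^{-a_1T},e^{-a_2T}),\qquad L'=\operatorname{diag}(e^{-a_1'T},e^{-a_2'T}).$$

Letting $k\to\infty$ in $u_q=e^{a_1kT}u_q\circ L^k$ shows that $u_q$ is a multiple of the first coordinate. The same holds for $u_q'$.

Let $\Delta$ be the closed unit disc and $\theta\le\theta_1$. For $z\in\Delta\setminus L\Delta$ and $w\in\Delta$ we have

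$$|\alpha z-\alpha w|\le K|z-w|^\theta.$$

This follows from Step 4 if $w\notin L^2\Delta$. Otherwise $|z-w|$ is bounded below, and it follows from boundedness of $\alpha$.

Up to order, any two distinct points of $\Delta$ have the form $L^kz,L^kw$ with such $z,w$ and $k\ge0$. The components $\alpha^1,\alpha^2$ of $\alpha$ therefore satisfy

$$|\alpha^i(L^kz)-\alpha^i(L^kw)|\le Ke^{(\theta a_2-a_i')kT}|L^kz-L^kw|^\theta.$$

Thus $\alpha^2$ is Hölder with exponent $\min\{\theta_1,a_2'/a_2\}=1-O(h^p)$. If $q$ is free, $\alpha^1$ is Hölder with exponent $\min\{\theta_1,a_1'/a_2\}\ge\theta_*-O(h^p)$. If $q$ is not free, then $u_q'\circ\alpha=H_q\circ u_q$ on the whole basin, and $\alpha^1$ has exponent $1-O(h^p)$.

Exchanging $f$ and $g$ gives the same estimates for $\alpha^{-1}$. Together with (a), this proves (c).

**Step 6. The Perceptron** Choose $N>\max\{1,1/\theta\}$ and consider, near the cube $[0,\pi]^n$,

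$$E_0(w)=\cos w_1+N\sum_{j=2}^n\cos w_j.$$

Orbits in the open cube run from the maximum $0$ to the minimum $(\pi,\dots,\pi)$, and $\kappa=N$ at both. The two clocks depend only on $w_1$, so $I$ is constant. Moreover $\eta\ne0$, since $\operatorname{grad}t$ is parallel to the first axis and $X$ is not.

Pick two of these orbits. In a thin tube around an arc of each, add $rU$ to $E_0$, where $r>0$ is small, $b\ge0$ is a bump, and

$$U=\chi(y)\,b(\sigma)\,\langle\eta,y\rangle|y|^2.$$

The new field $X_r$ and clock $t_r$ satisfy

$$X_r(t_r-t)=r\,dU(\operatorname{grad}t)=rb\big(|\eta|^2|y|^2+2\langle\eta,y\rangle^2\big)+O(|y|^3).$$

The clock $s$ is unchanged downstream. Integrating along nearby orbits shows that both chosen orbits are transversally nondegenerate minima of the new transit time. They form a cycle of length two with $\kappa(C)=N$.

By a similarity, move this configuration into the interior of a closed ball $\Omega$ that lies in the open unit ball and misses the origin. Use (b) to make the drift nonzero, and call the resulting potential $E_1$. The required properties persist under $C^k(\Omega)$-small perturbations, for some $k$. They also persist when the potential is multiplied by a positive number or a constant is added.

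Put $\omega(a)=(\tanh a-1)^2$. We claim that the convex cone generated by the constants and the functions $\omega(\langle\cdot,x\rangle)$, $x\in\mathbb R^n$, is dense in $C^k(\Omega)$. We argue by duality, in the manner of Cybenko (1989). If the claim is false, there is a nonzero continuous linear functional $\Lambda$ such that $\Lambda(1)=0$ and

$$\Gamma(x):=\Lambda\big(\omega(\langle\cdot,x\rangle)\big)\ge0\quad\text{for all }x.$$

For $a>0$, Frullani's formula gives

$$\int_0^\infty\frac{\omega(\tau a)-\omega(\tau)}{\tau}\,d\tau=-\log a,\qquad\int_0^\infty\frac{\omega(-\tau a)-\omega(-\tau)}{\tau}\,d\tau=3\log a.$$

Let $x$ belong to the nonempty open set on which $\langle w,x\rangle>0$ for all $w\in\Omega$. With $a=\langle w,x\rangle$, both integrals converge in $C^k(\Omega)$. Applying $\Lambda$ yields

$$\int_0^\infty\big(3\Gamma(\tau x)+\Gamma(-\tau x)\big)\frac{d\tau}\tau=0.$$

Hence $\Gamma(\tau x)=0$ for all real $\tau$. The odd part of $\omega$ is $-2\tanh$, whose odd Taylor coefficients are all nonzero. Differentiating at $\tau=0$ shows that $\Lambda$ annihilates $\langle\cdot,x\rangle^j$ for all odd $j$, and therefore all odd polynomials. These are dense in $C^k(\Omega)$ because $\Omega\cap(-\Omega)=\emptyset$. So $\Lambda=0$, a contradiction.

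We can now approximate $E_1$, up to a constant, by a combination of the functions $\omega(\langle\cdot,x\rangle)$ with positive rational coefficients. Clearing denominators and repeating patterns gives a function (5) with all targets equal to one. Replacing any pair $(x,1)$ by $(-x,-1)$ leaves this function unchanged. All nearby learning sequences retain the required cycle, and (a) applies to them. This proves (d) and completes the proof. □

## 4 Practical Implications

Uniform closeness of a conjugacy to the identity does not control the separation of nearby weight vectors. Suppose that there is a cycle with nonzero drift, and let $\theta>1/\kappa(C)$. For large $m$, the quotient $\varrho(\alpha x,\alpha y)/\varrho(x,y)^\theta$ is unbounded for every conjugacy near the identity. Decreasing the step does not help. For generic potentials with this cycle, neither does passing to a given method of higher order that satisfies (1). The bound also applies to conjugacies between the single steps $\phi_h$ and $\psi_h$ with $h=T/m$, since these conjugate the $m$th iterates.

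This matters when shadowing is transferred from the flow to the algorithm. If $\alpha$ and $\alpha^{-1}$ are $\theta$-Hölder, the transfer turns a linear shadowing estimate for errors of size $d$ into an estimate of order $d^{\theta^2}$. In the situation above, no choice of conjugacy near the identity brings this exponent close to one. The loss belongs to the transfer argument, since a Morse–Smale cascade has Lipschitz shadowing in its own right (Pilyugin 1999).

The obstruction requires a simple local maximum. A rotationally symmetric repeller added during compactification has $\kappa=1$ and belongs to no cycle. In Theorem 3.1(d) both extrema belong to the error function itself, so the result does not depend on the compactification. That part concerns an open set of learning sequences and makes no claim about typical data.

## 5 Concluding Remarks

Stability under numerics cannot in general be strengthened to conjugacy near the identity with any Hölder exponent fixed in advance, even for one neuron with two weights. For generic potentials on surfaces and methods satisfying (1), the tangency graph and the condition numbers at the extrema determine the best limiting exponent.

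Two questions remain open. In dimension at least three we have only an upper bound, and the further strong foliations present there may lower the exponent. For methods that gain order on linear equations, the first-order drift may vanish identically, and higher terms of the modified equation would have to be examined.
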